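\documentclass[11pt,a4paper]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwData}{Input}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Pone}{\mathrm{P}_1}
\newcommand{\NP}{\textsc{NP}}
\newcommand{\NExpTime}{\textsc{NExpTime}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cnt}[1]{\sharp_x[#1]}
\newcommand{\Above}{\mathrm{Above}}
\newcommand{\Below}{\mathrm{Below}}
\newcommand{\Less}{\mathrm{Less}}

\begin{document}

\begin{frontmatter}
\title{One-Variable Logic Meets Transcendental and Curved Percentage Constraints}
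\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Finite satisfiability for $\Pone$, the one-variable logic with Presburger constraints, is known to be $\NP$-complete. We prove that it remains so with coefficients from $\Z[\theta]$, for every fixed tuple $\theta$ of polynomial-time computable reals that has finite transcendence type. For instance, $\theta$ may be any one of $\pi$, $e$ and $\log_2 3$. We then classify the extensions of $\Pone$ by finitely many tame percentage constraints. Such a constraint says that a vector of ratios of counting terms lies in a fixed set which is o-minimally definable and is the closure of its interior. The extension is decidable exactly when the sets are piecewise linear with computable slopes. It has the exponential model property exactly when they are piecewise linear and their tuple of slopes has finite transcendence type. For tame sets defined by integer polynomials, the extension is either $\NP$-complete or undecidable.
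\end{abstract}

\begin{keyword}
finite satisfiability \sep computational complexity \sep percentage quantifiers \sep transcendence measures \sep o-minimality
\end{keyword}
\end{frontmatter}

\section{Introduction}

First-order logic with one variable can say only which Boolean combinations of predicates are inhabited. A good deal of counting can be added to it at no cost in complexity. Pratt-Hartmann~\cite{PH08} proved $\NP$-completeness in the presence of counting quantifiers, and Kuncak and Rinard~\cite{KR07} did so for quantifier-free Boolean algebra with Presburger arithmetic. Bednarczyk~\cite{Bed20} introduced the logic $\Pone$, which allows nested linear inequalities and congruences between cardinalities, with integer coefficients. His main theorem is that finite satisfiability for $\Pone$ is $\NP$-complete.

Some further kinds of constraints are known to have an $\NP$ upper bound. They include multisets~\cite{PK08}, exponentiation in base two~\cite{CMS24}, and inequalities $x\le y^d$ or, separately, their reverses~\cite{RHK23}. In contrast, linear arithmetic with inequalities $x\le yz$ is $\NExpTime$-complete~\cite{Can26}. All these results concern rational coefficients. For algebraic coefficients, Khachiyan and Porkolab~\cite{KP00} solved integer programming in polynomial time when the dimension is fixed. Hieronymi, Nguyen and Pak~\cite{HNP21} showed that one irrational algebraic coefficient makes quantified Presburger arithmetic non-elementary or undecidable.

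One of the features of $\Pone$ is that it can speak about percentages. It can say that at least $37\%$ of the elements satisfy $A$, but the threshold cannot be replaced by $1/e$. It can confine the proportions of $A$ and $B$ to a rational polygon, but not to a disc. This paper determines which constraints of this kind can be added, under a mild geometric assumption.

\subsection{Our contribution}

Fix a tuple $\theta$ of real numbers. We define a logic $\Pone[\theta]$ with coefficients from the ring $\Z[\theta]$ and with rounding. The tuple has \emph{finite type} if the non-zero values of integer polynomials at $\theta$ are at least exponentially small in a polynomial of the degree and the bit length of the coefficients. Examples are each of $\pi$, $e$, $e^\pi$, $\ln 2$ and $\log_2 3$, together with any finite list of algebraic numbers. We prove that finite satisfiability for $\Pone[\theta]$ is $\NP$-complete whenever $\theta$ has finite type and is computable in polynomial time (Theorem~\ref{thm:np}). The empty tuple gives the theorem of~\cite{Bed20}.

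We then prove a converse. For a fixed finite family $\cS$ of subsets of Euclidean spaces, the logic $\Pone(\cS)$ can test whether a vector of ratios of counting terms belongs to a member of $\cS$. We assume that the members are \emph{tame}: each is definable in an o-minimal expansion of the real field and is the closure of its interior. Theorem~\ref{thm:class} gives the following classification.
\begin{itemize}
\item If some member is not piecewise linear, then finite satisfiability is undecidable.
\item Otherwise, let $\theta$ list the normalised coefficients of the bounding hyperplanes. The problem is decidable if and only if $\theta$ is computable. The logic has the exponential model property if and only if $\theta$ has finite type. The problem is $\NP$-complete if $\theta$ has finite type and is computable in polynomial time.
\end{itemize}
For tame sets defined by integer polynomials, only $\NP$-completeness and undecidability can occur (Corollary~\ref{cor:dich}). Without finite type, a single polynomial-time computable threshold can push the complexity above any given computable bound (Proposition~\ref{prop:hard}). Our results do not subsume those of~\cite{PK08,CMS24,RHK23}, which extend linear arithmetic in other directions.

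\subsection{Our motivations and related techniques}

A stated aim of~\cite{Bed20} is to find out how expressive a one-variable logic of low complexity can be. We wanted an answer that covers a whole class of extensions and has matching negative results.

The reduction to polynomially many $1$-types is taken from~\cite{PH08,KR07,Bed20}. Treating an irrational polyhedron through the rational hull of its recession cone goes back to~\cite{KP00}. We need polynomial bounds in unbounded dimension and for transcendental coefficients, and obtain them by combining that idea with the flatness theorem and transcendence measures.

Over the reals, it is a familiar principle that a curved set yields multiplication. It appears in model theory~\cite{MPP92} and in hardness proofs for continuous constraint satisfaction~\cite{MS21}. In our setting the unknowns are integers, they are quantified only existentially, and the curve may have no rational points. We get exact multiplication by looking at lattice steps that cross the curve.

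\section{Preliminaries}

All structures are finite and non-empty, and all predicates are unary. A \emph{$1$-type} for a sentence is an assignment of truth values to the atoms $P(x)$ occurring in it. A logic has the \emph{exponential model property} if there is a polynomial $h$ such that every finitely satisfiable sentence $\varphi$ has a model with at most $2^{h(|\varphi|)}$ elements.

\subsection{Linear algebra and integer programming}

We use four known facts. The first follows from the Minkowski--Weyl theorem and Cramer's rule; the empty minor is taken to be $1$.

\begin{lemma}\label{lem:known}\leavevmode
\begin{enumerate}
\item[(a)] {\rm\cite[Chapter 8 and Section 10.2]{Sch86}} A non-empty real polyhedron $\{x: Ax\le b\}$ equals $\mathrm{conv}(V)+\mathrm{cone}(Y)$ for finite sets $V$ and $Y$ with the following property. Up to sign, the non-zero entries of the vectors in $Y$ are minors of $A$, and those of the vectors in $V$ are quotients of minors of $(A\mid b)$.
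\item[(b)] {\rm\cite[Section 5.3]{Sch86}} If a system of linear equations with integer coefficients has an integer solution, then its set of integer solutions is $z_0+U\Z^d$. Here $z_0$ is an integer vector, $U$ is an integer matrix with linearly independent columns, and both have bit size polynomial in that of the system.
\item[(c)] {\rm\cite{KL88}} There is a constant $\kappa$ such that for every convex body $K\subseteq\R^d$ without integer points there is $c\in\Z^d\setminus\{0\}$ with $\max_{y\in K}c\cdot y-\min_{y\in K}c\cdot y\le\kappa d^2$.
\item[(d)] {\rm\cite{ES06}} A non-negative integer combination of vectors from $X\subseteq\{0,1\}^d$ is also such a combination of at most $2d\log_2(4d)$ vectors from $X$.
\end{enumerate}
\end{lemma}

\subsection{Real coefficients}\label{sec:reals}

Fix $\theta=(\theta_1,\dots,\theta_r)\in\R^r$. A polynomial $p\in\Z[X_1,\dots,X_r]$ has \emph{size at most $s$} if its degree is at most $s$ and the absolute values of its coefficients sum to at most $2^s$. Let $R_s$ be the finite set of values $p(\theta)$ of such polynomials. Its elements have absolute value $2^{O(s)}$, and the determinant of an $s\times s$ matrix over $R_s$ lies in $R_{2s^2}$. All constants may depend on $\theta$.

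\begin{definition}
Let $g(s)$ be the least integer such that $g(s)\ge s$ and $|a|\ge 2^{-g(s)}$ for every non-zero $a\in R_s$. The tuple $\theta$ has \emph{finite (transcendence) type} if $g$ is bounded by a polynomial.
\end{definition}

For algebraically independent tuples this is the classical notion from~\cite{Lang66}. Each of the numbers $\pi$, $e$, $e^\pi$, $\ln2$ and $\log_23$ has finite type. Indeed, for each of them the transcendence measures in~\cite{Wal78} give a constant $c$ such that $|p(\theta)|\ge\exp(-c(d+\ln H)^c)$ for all integer polynomials $p$ of degree $d\ge1$ and height $H$.

Appending a real algebraic number $\alpha$ preserves finite type. To see this, let $f\in\Z[X]$ be its minimal polynomial and let $p$ have size at most $s$. The number $p(\theta,\alpha)$ is a root of the resultant $\mathrm{Res}_X(f(X),Y-p(\theta,X))$, a non-zero polynomial $\sum_i c_iY^i$ with coefficients in $R_{s^{O(1)}}$. A non-zero root of it has absolute value at least $|c_j|/\sum_i|c_i|$, where $c_j$ is the lowest non-zero coefficient. In particular, all algebraic tuples have finite type.

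The tuple $\theta$ is \emph{computable} if an algorithm approximates it within $2^{-n}$ on input $n$. It is \emph{polynomial-time computable} if this takes time $n^{O(1)}$. All the examples above are polynomial-time computable.

The next lemma turns one equation over $\Z[\theta]$ in rational unknowns into several equations over $\Z$. It holds for every $\theta$.

\begin{lemma}\label{lem:split}
For every $s$ there is an injective $\Q$-linear map from the $\Q$-span of $R_s$ to $\Q^m$, with $m=(s+1)^r$, that sends $R_s$ to integer vectors with entries of $s^{O(1)}$ bits. Moreover, it is decidable whether a given integer polynomial vanishes at $\theta$.
\end{lemma}

\begin{proof}
Fix a monic Gr\"obner basis of the ideal $\{p\in\Q[X_1,\dots,X_r]:p(\theta)=0\}$ for a degree-compatible order. The normal form map $\mathrm{NF}$ is linear and computable, does not increase the degree, and has this ideal as its kernel. This proves the last claim.

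For $p$ of size at most $s$, compute $\mathrm{NF}(p)$ by always rewriting the largest reducible monomial. The rewritten monomials strictly decrease, so there are at most $m$ steps. Each step multiplies the sum of the absolute values of the coefficients by at most a constant. After $j$ steps all denominators divide $D^j$, where $D$ is a common denominator of the basis. The required map sends $p(\theta)$ to the coefficient vector of $D^m\mathrm{NF}(p)$.
\end{proof}

\subsection{Syntax and semantics of the logic \texorpdfstring{$\Pone[\theta]$}{P1[theta]}}

Terms and formulae are generated by the grammar
\[
t::=a\mid\cnt{\varphi}\mid t+t\mid a\cdot t\mid\lfloor t/b\rfloor,
\qquad
\varphi::=P(x)\mid\neg\varphi\mid\varphi\wedge\varphi\mid t\ge0,
\]
where $a,b\in\Z[\theta]$ and $b>0$. These constants are written as polynomials in $\theta$, with binary coefficients and unary exponents. The \emph{counting term} $\cnt{\varphi}$ denotes the number of elements satisfying $\varphi$, and the other operations have their usual meaning in $\R$.

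Terms have no free variable. A \emph{sentence} is a Boolean combination of \emph{comparisons} $t\ge0$. Identical subexpressions may be shared, so abbreviations such as $t=t'$ cause no blow-up under nesting. The congruence $t\equiv_c d$ abbreviates $t-c\lfloor t/c\rfloor=d$. The logic $\Pone$ is the fragment in which all constants are integers and rounding occurs only in congruences.

\subsection{Percentage constraints and the logic \texorpdfstring{$\Pone(\cS)$}{P1(S)}}

Let $\cS$ be a finite family of sets $S\subseteq\R^k$, where $k$ may depend on $S$. The logic $\Pone(\cS)$ adds to $\Pone$ the atoms $S(t_1,\dots,t_k;t_0)$ for $S\in\cS$. Such an atom is true if
\[
t_0>0\quad\text{and}\quad(t_1/t_0,\dots,t_k/t_0)\in S.
\]
For $t_0=\cnt{\psi}$ and $t_i=\cnt{\varphi_i\wedge\psi}$, it constrains the proportions of $\varphi_1,\dots,\varphi_k$ among the elements satisfying $\psi$.

\begin{definition}
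A set $S\subseteq\R^k$ is \emph{tame} if it is the closure of its interior and is definable, with parameters, in some o-minimal expansion of the real field. It is \emph{flat}, or piecewise linear, if it is a Boolean combination of half-spaces. A \emph{wall} of $S$ is a hyperplane $H$ such that, near some point of $H$, the set $S$ coincides with a closed half-space bounded by $H$.
\end{definition}

The definability condition holds for semialgebraic sets, and for all sets defined with polynomials and the exponential function~\cite{Wil96}.

A flat tame set has finitely many walls (Lemma~\ref{lem:geom}). Write each wall as $a_0+a_1u_1+\dots+a_ku_k=0$, where the first non-zero number among $a_1,\dots,a_k$ is $1$. The \emph{tuple of slopes} of a family of flat tame sets lists the numbers $a_0,\dots,a_k$ for all walls of all its members.

\subsection{Expressive power}

In $\Pone[e]$, the sentence $e\cdot\cnt{A(x)}\ge\cnt{\top}$ says that at least a $1/e$ fraction of the elements satisfy $A$. This is not expressible in $\Pone$, because the infimum of the ratio of two coordinates over a semilinear set is rational. In $\Pone[\log_23]$ we can express $2^{\cnt{\varphi}}\ge3^{\cnt{\psi}}$. In $\Pone[\pi]$, the comparison $t-2\pi\lfloor t/(2\pi)\rfloor\le\pi$ says that $\sin t\ge0$.

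Discs and the region $u^3+v^3\le1$ are tame and not flat. So is the set of pairs $(u,v)$ for which $(u,v,1-u-v)$ is a distribution with entropy at least one bit. Some condition on the interior is needed for our classification: the curve $u^3+v^3=1$ is not flat, but it has only two rational points and so adds nothing to $\Pone$.

\section{The finite satisfiability of \texorpdfstring{$\Pone[\theta]$}{P1[theta]}}

\subsection{Overview of the method}

We first replace a sentence by a polynomial-size system of inequalities over $\Z[\theta]$, and then bound an integer solution of that system. The usual bound for rational systems comes from subtracting integer recession directions from a large solution. Here the recession cone may contain no non-zero integer vector. We therefore go the other way: we start from a small real solution and move along the recession cone until we must meet an integer point.

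Call a function \emph{admissible} if it is bounded by a composition of finitely many polynomials and copies of $g$. Admissible functions are closed under sums, products and composition. If $\theta$ has finite type, they are polynomially bounded.

\subsection{A translation into a system of inequalities}

Let $\varphi$ be a sentence with counting terms $\cnt{\psi_1},\dots,\cnt{\psi_m}$. A \emph{scenario} consists of a set $T$ of at most $2(m+1)\log_2(4m+4)$ $1$-types and a truth value for each comparison occurring in $\varphi$, such that $\varphi$ evaluates to true under these values. Let $\psi_i^\circ$ be the Boolean formula obtained from $\psi_i$ by replacing its outermost comparisons with their truth values.

Introduce an integer unknown $x_\tau$ for each $\tau\in T$, and an integer unknown for each rounding term. Associate with every term $t$ an affine form $\hat t$ as follows. The term $\cnt{\psi_i}$ becomes the sum of the $x_\tau$ with $\tau\models\psi_i^\circ$. A rounding term becomes its unknown. Constants, sums and scalar multiples are kept. The \emph{system of the scenario} consists of:
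\begin{itemize}
\item $x_\tau\ge0$ for all $\tau\in T$, and $\sum_\tau x_\tau\ge1$;
\item $bq\le\hat t<b(q+1)$ for each term $\lfloor t/b\rfloor$ with unknown $q$;
\item $\hat t\ge0$ or $\hat t<0$ for each comparison $t\ge0$, according to its truth value.
\end{itemize}
Its coefficients are given by polynomials of size $|\varphi|^{O(1)}$. Since $r$ is fixed, it can be written down in polynomial time.

\begin{lemma}\label{lem:scenario}
If $\varphi$ has a finite model, then the system of some scenario has an integer solution. Conversely, every integer solution of the system of a scenario gives a model of $\varphi$ with $\sum_\tau x_\tau$ elements.
\end{lemma}

\begin{proof}
Given a model $\mathfrak M$, take the truth values from $\mathfrak M$. Assign to each $1$-type the vector in $\{0,1\}^{m+1}$ that records which of $\top,\psi_1^\circ,\dots,\psi_m^\circ$ it satisfies. The sum of these vectors over all elements lists $|M|$ and the values of the counting terms. Lemma~\ref{lem:known}(d) provides a set $T$ of the allowed size and multiplicities $x_\tau$ with the same sum. Together with the values of the rounding terms in $\mathfrak M$, they solve the system.

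Given a solution, take $x_\tau$ elements of each type $\tau$. By simultaneous induction on subexpressions, each term $t$ has the value of $\hat t$ and each comparison has its prescribed truth value. For a counting term, the induction hypothesis makes $\psi_i$ equivalent to $\psi_i^\circ$ in this structure. For rounding terms and comparisons we use the corresponding inequalities. Hence $\varphi$ is true.
\end{proof}

\subsection{Small solutions}

\begin{lemma}\label{lem:small}
For every $\theta$ there is an admissible function $h$ with the following property. Let $\cE$ be a system of at most $s$ weak or strict linear inequalities in $n\le s$ unknowns, with coefficients and constants in $R_s$. If $\cE$ has an integer solution, then it has one whose entries are at most $2^{h(s)}$ in absolute value.
\end{lemma}

\begin{proof}
Call a number \emph{small} if its absolute value is at most $2^{h(s)}$, and \emph{short} if it lies in $R_{h(s)}$. Here $h$ is an admissible function that depends only on $\theta$ and is enlarged a constant number of times during the proof. We apply both words to vectors and matrices entrywise. Short numbers are small, and so are the reciprocals of non-zero short numbers. Small integers are short. Minors and products of short matrices of polynomial dimensions are short.

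\smallskip\noindent\emph{Step 1: separating the equations.}
Fix an integer solution $z^*$. Turn the inequalities that are tight at $z^*$ into equations, and make the others strict. Applying Lemma~\ref{lem:split} to the equations, we obtain a system
\[
Ex=b_0,\qquad Ax<b,
\]
where $E$ and $b_0$ are small and integral, and $A$ and $b$ are short. It is satisfied by $z^*$, and each of its integer solutions solves $\cE$.

\smallskip\noindent\emph{Step 2: fixing the bounded rational directions.}
By Lemma~\ref{lem:known}(a),
\[
\{x\in\R^n:Ex=b_0,\ Ax\le b\}=\mathrm{conv}(V)+\mathrm{cone}(Y),
\]
where the vectors in $V$ are small and those in $Y$ are short. Choose $r_1,\dots,r_l\in Y$, with $l\le n$, that span the same real space as $Y$. They satisfy $Er_j=0$ and $Ar_j\le0$. Put
\[
W=\{c\in\Q^n:c\cdot r_j=0\text{ for all }j\}.
\]
By Lemma~\ref{lem:split}, $W$ is the kernel of a small integer matrix. By Cramer's rule it has a basis of small integer vectors. Let $B$ be the matrix with these vectors as rows.

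The matrix $B$ annihilates $\mathrm{cone}(Y)$, so $Bz^*=Bv$ for some $v\in\mathrm{conv}(V)$. Hence the integer vector $Bz^*$ is small. By Lemma~\ref{lem:known}(b), the integer solutions of $Bx=Bz^*$ form a set $z_0+U\Z^d$ with $z_0$ and $U$ small. All of them satisfy $Ex=b_0$, because the rows of $E$ belong to $W$. If $d=0$, then $z^*=z_0$ and we are done. Otherwise it suffices to find a small integer solution of
\begin{equation}\label{eq:open}
A'y<b',\qquad\text{where }A'=AU\text{ and }b'=b-Az_0.
\end{equation}
This system is short, and it has a solution coming from $z^*$.

\smallskip\noindent\emph{Step 3: recession directions of the new system.}
Let $\Delta=\det(U^{\mathsf T}U)>0$ and $U'=\mathrm{adj}(U^{\mathsf T}U)\,U^{\mathsf T}$. Then $U'$ is a small integer matrix with $U'U=\Delta I$, and the vectors $\rho_j=U'r_j$ are short. The columns of $U$ span the real kernel of $B$, which contains $r_j$. Therefore $U\rho_j=\Delta r_j$, and so $A'\rho_j\le0$. Moreover,
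\begin{equation}\label{eq:dense}
\text{for every }c\in\Z^d\setminus\{0\}\text{ there is }j\text{ with }c\cdot\rho_j\ne0.
\end{equation}
Indeed, otherwise the rational vector $c^{\mathsf T}U'$ would be orthogonal to all $r_j$, and hence a combination of the rows of $B$. As $BU=0$, this would give $\Delta c^{\mathsf T}=c^{\mathsf T}U'U=0$.

\smallskip\noindent\emph{Step 4: a cube of real solutions.}
Maximise $\varepsilon$ subject to $A'y+\varepsilon\mathbf 1\le b'$ and $\varepsilon\le1$. The maximum is positive. By Lemma~\ref{lem:known}(a), it is attained at a point $(y_0,\varepsilon)$ whose entries are quotients of short numbers. Thus $y_0$ and $1/\varepsilon$ are small. Put $\eta=\varepsilon/(1+\sum_{i,j}|A'_{ij}|)$. Then $1/\eta$ is small, and every point of $y_0+[-\eta,\eta]^d$ solves~\eqref{eq:open}.

\smallskip\noindent\emph{Step 5: reaching an integer point.}
For every $L>0$, all points of the convex body
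\[
K=y_0+[-\eta,\eta]^d+\sum_{j=1}^l[0,L]\,\rho_j
\]
solve~\eqref{eq:open}. The width of $K$ in a direction $c\in\Z^d\setminus\{0\}$ is
\[
2\eta\|c\|_1+L\sum_j|c\cdot\rho_j|.
\]
If $\|c\|_1>\kappa d^2/\eta$, the first summand exceeds $\kappa d^2$. The remaining vectors $c$ are small, with a common bound. For them the numbers $c\cdot\rho_j$ are short, again with a common bound. By~\eqref{eq:dense}, the sum $\sum_j|c\cdot\rho_j|$ is then at least some $\gamma>0$ that does not depend on $c$ and has small reciprocal.

Take $L=2\kappa d^2/\gamma$. Every width now exceeds $\kappa d^2$, so $K$ contains an integer point by Lemma~\ref{lem:known}(c). All points of $K$ are small.
\end{proof}

\subsection{Algorithm}

In the procedure below, $s=|\varphi|^{O(1)}$ is chosen so that Lemma~\ref{lem:small} applies to the system of every scenario, and $\bar h$ is a computable upper bound for the function $h$ of that lemma.

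\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Satisfiability test for $\Pone[\theta]$}\label{alg}
\KwData{A sentence $\varphi$ of $\Pone[\theta]$}
\textbf{guess} a scenario for $\varphi$ and write down its system $\cE$\;
\textbf{guess} an integer vector $z$ with $\|z\|_\infty\le2^{\bar h(s)}$\;
Accept iff $z$ satisfies $\cE$\;
\end{algorithm}

\begin{theorem}\label{thm:np}
Let $\theta$ be a fixed tuple of reals.
\begin{enumerate}
\item[(a)] If $\theta$ is computable, then finite satisfiability for $\Pone[\theta]$ is decidable.
\item[(b)] If $\theta$ has finite type, then $\Pone[\theta]$ has the exponential model property.
\item[(c)] If $\theta$ has finite type and is polynomial-time computable, then finite satisfiability for $\Pone[\theta]$ is $\NP$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:scenario} and~\ref{lem:small} give (b). They also show that Algorithm~\ref{alg} has an accepting run exactly when $\varphi$ is finitely satisfiable. To run it we need $\bar h$ and a way to find the sign of an element of $\Z[\theta]$. The latter also checks that the divisors in the input are positive.

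For (a), test for zero by Lemma~\ref{lem:split}. If the number is non-zero, approximate it until it is separated from zero. Doing this for all polynomials of a given size yields a computable upper bound for $g$, and hence for $h$.

For (c), we can take $\bar h$ to be a polynomial. The last line of the algorithm asks for the signs of values $p(\theta)$, where $p$ has size at most $s'=|\varphi|^{O(1)}$. Such a value is zero or has absolute value at least $2^{-\bar g(s')}$, where $\bar g$ is a polynomial bounding $g$. Near $\theta$, the polynomial $p$ has Lipschitz constant $2^{O(s')}$. So $\bar g(s')+O(s')$ bits of $\theta$ determine $p(\theta)$ within $2^{-\bar g(s')}/4$, which decides whether it is negative, zero or positive. Thus the problem is in $\NP$. It is $\NP$-hard because it contains propositional satisfiability.
\end{proof}

\section{The finite satisfiability of \texorpdfstring{$\Pone(\cS)$}{P1(S)}}

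Fix a finite family $\cS$ of tame sets. A \emph{condition} is a Boolean combination of linear inequalities and atoms $S(t_1,\dots,t_k;t_0)$ with $S\in\cS$, in which all terms are affine forms with integer coefficients in integer unknowns. A relation is \emph{$\exists$-definable} if it is a projection of the solution set of a condition.

A condition becomes a sentence of $\Pone(\cS)$ when each unknown is replaced by $\cnt{P(x)}-\cnt{P'(x)}$, with two fresh predicates for each unknown. This sentence has a model with $n\ge1$ elements exactly when the condition has a solution with entries in $[-n,n]$. We can therefore prove lower bounds by working with conditions.

\subsection{Flat and curved sets}

We use the following facts about o-minimal expansions of the real field~\cite[Chapters 3, 4 and 7]{vdD98}. A definable set has finitely many connected components and is a finite disjoint union of $C^2$ cells, which are $C^2$ submanifolds. For a non-empty definable set $X$, the frontier $\overline X\setminus X$ has smaller dimension than $X$. We also use that a connected open set stays connected when finitely many submanifolds of codimension at least two are removed.

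\begin{lemma}\label{lem:geom}
For a tame set $S\subseteq\R^k$, one of the following holds.
\begin{enumerate}
\item[(i)] $S$ has finitely many walls and is a Boolean combination of closed half-spaces bounded by them.
\item[(ii)] $S$ is not flat. After permuting the coordinates, there are $p\in\R^{k-1}$, a sign $\sigma=\pm1$, and a $C^2$ function $F$ defined near $p$ with non-zero Hessian at $p$, such that near $(p,F(p))$ the set $S$ is given by $\sigma\,(u_k-F(u_1,\dots,u_{k-1}))\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $S$ is closed, its boundary $\partial S$ has empty interior. Decompose $\partial S$ into $C^2$ cells. Let $Z$ be the closure of the union of the cells of dimension at most $k-2$ and the frontiers of the other cells. Then $Z$ has codimension at least two, and $\Gamma=\partial S\setminus Z$ is a $C^2$ hypersurface with finitely many components.

Near a point of $\Gamma$, the set $\partial S$ is the graph of a $C^2$ function over a coordinate hyperplane. Each of the two sides of this graph is connected and misses $\partial S$, so it lies inside or outside $S$. They are not both inside, since the point is not interior. They are not both outside, since $S$ is the closure of its interior. So $S$ is locally one closed side of the graph.

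Suppose that one of these functions has a non-zero Hessian at some point $p$. Then it is not affine on any open set near $p$, so finitely many hyperplanes cannot cover its graph there. Hence $S$ is not flat and (ii) holds.

Otherwise $\Gamma$ is locally a hyperplane, and each component of $\Gamma$ lies in a wall. Every wall arises in this way, because it contains a $(k-1)$-dimensional open piece of $\partial S$, and this piece meets $\Gamma$. So there are finitely many walls. Let $C$ be a connected component of the complement of their union. The set $C\setminus Z$ is connected, dense in $C$, and disjoint from $\partial S$. Hence either $\overline C\subseteq S$, or $C$ misses the interior of $S$. Since $S$ is the closure of its interior, it is the union of the sets $\overline C$ of the first kind. This gives (i).
\end{proof}

\subsection{Curved sets define multiplication}

If a lattice step crosses an enlarged copy of a curve, its slope is on a known side of the slope of a nearby tangent. Along a convex arc the tangent slopes increase. Two crossings therefore allow us to compare two fractions exactly.

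\begin{lemma}\label{lem:mult}
If some $S\in\cS$ is not flat, then the relation $ab=c$ on positive integers is $\exists$-definable. Finite satisfiability for $\Pone(\cS)$ is then undecidable, even if the denominator $t_0$ of every $S$-atom is $\cnt{\top}$.
\end{lemma}

\begin{proof}
\emph{A plane section.}
Take $p$, $\sigma$ and $F$ from Lemma~\ref{lem:geom}(ii). Moving $p$ slightly, we may assume that it is rational. Choose $v\in\Z^{k-1}$ on which the Hessian form at $p$ does not vanish, and put
\[
f(\xi)=\sigma F(p+\xi v),\qquad\iota(\xi,\zeta)=(p+\xi v,\sigma\zeta).
\]
There is a bounded open rectangle $B=I\times J$ with rational corners such that $f(I)\subseteq J$, the derivative $f''$ has no zero in $I$, and
\[
\iota(\xi,\zeta)\in S\iff\zeta\ge f(\xi)\qquad\text{for all }(\xi,\zeta)\in B.
\]
For $N\ge1$ and $w\in\Z^2$, let $\Above_N(w)$ say that $w/N\in B$ and $w_2\ge Nf(w_1/N)$. Let $\Below_N(w)$ say that $w/N\in B$ and $w_2<Nf(w_1/N)$.

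Both are conditions in the unknowns $N$ and $w$. To see this, fix a positive integer $D$ with $Dp\in\Z^{k-1}$ and $B\subseteq[-D,D]^2$. The entries of $DN\,\iota(w/N)$ are integer linear forms in $N$ and $w$. We use them as the numerators of an $S$-atom with denominator $DN$.

\smallskip\noindent\emph{Comparing fractions.}
Assume that $f''>0$ on $I$. For $\alpha,\beta\in\Z^2$ with $\alpha_1,\beta_1>0$, let $\Less_N(\alpha,\beta)$ say that there are $w,w'\in\Z^2$ with
\[
\Above_N(w),\quad\Below_N(w+\alpha),\quad\Below_N(w'),\quad\Above_N(w'+\beta),\quad w_1+\alpha_1\le w'_1.
\]
If $f''<0$, replace the last inequality by $w'_1+\beta_1\le w_1$; the argument below is then the same, with the horizontal order of the two crossings reversed. We claim:
\begin{enumerate}
\item[(A)] If $\Less_N(\alpha,\beta)$ holds for some $N$, then $\alpha_2/\alpha_1<\beta_2/\beta_1$.
\item[(B)] If $\alpha_2/\alpha_1<\beta_2/\beta_1$ and both fractions lie in the interval $f'(I)$, then $\Less_N(\alpha,\beta)$ holds for all sufficiently large $N$.
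\end{enumerate}

For (A), the first two conditions and the mean value theorem give
\[
\alpha_2<Nf\bigl((w_1+\alpha_1)/N\bigr)-Nf(w_1/N)=\alpha_1f'(\xi)
\]
for some $\xi\in I$ with $\xi<(w_1+\alpha_1)/N$. Likewise, the next two give $\beta_2>\beta_1f'(\xi')$ for some $\xi'\in I$ with $\xi'>w'_1/N$. The last condition yields $\xi<\xi'$. Hence
\begin{equation}\label{eq:slopes}
\alpha_2/\alpha_1<f'(\xi)<f'(\xi')<\beta_2/\beta_1.
\end{equation}

For (B), choose $\xi<\xi'$ in $I$ satisfying~\eqref{eq:slopes}, and let $q=(\xi,f(\xi))$ and $q'=(\xi',f(\xi'))$. For a sufficiently small $\delta>0$, the segments $[q-\delta\alpha,q+\delta\alpha]$ and $[q'-\delta\beta,q'+\delta\beta]$ have the following properties. Both lie in $B$, and the first lies strictly to the left of the second. The first starts strictly above the graph of $f$ and ends strictly below it. The second starts strictly below and ends strictly above.

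Round $N(q-\delta\alpha)$ to an integer point $w^0$ and consider the points $w^0+j\alpha$ for $0\le j\le\lfloor2\delta N\rfloor$. After division by $N$, they lie within $O(1/N)$ of the first segment, and the first and last of them lie within $O(1/N)$ of its ends. So for large $N$ each of these points satisfies $\Above_N$ or $\Below_N$, the first satisfies $\Above_N$, and the last satisfies $\Below_N$. Two consecutive points then serve as $w$ and $w+\alpha$. The second segment gives $w'$ in the same way, and $w_1+\alpha_1\le w'_1$ for large $N$. This proves (B).

\smallskip\noindent\emph{Multiplication.}
Fix $\gamma,\gamma'\in\Z^2$ with positive first coordinates such that $\gamma_2/\gamma_1<\gamma'_2/\gamma'_1$ and both fractions lie in $f'(I)$. For integers $i\ge1$ and $j\ge0$, put $\langle i,j\rangle=i\gamma+j\gamma'$. This vector has a positive first coordinate. Its slope lies in $f'(I)$ and is a strictly increasing function of $j/i$. For positive integers $a,b,c$ consider
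\begin{equation}\label{eq:mult}
\Less_N\bigl(\langle a,c-1\rangle,\langle1,b\rangle\bigr)\ \wedge\ \Less_N\bigl(\langle1,b\rangle,\langle a,c+1\rangle\bigr).
\end{equation}
By (A), this implies $(c-1)/a<b<(c+1)/a$, that is, $ab=c$. By (B), if $ab=c$ then~\eqref{eq:mult} holds for all large $N$. Quantifying over $N$ gives the required definition.

\smallskip\noindent\emph{Undecidability.}
It is undecidable whether a system of equations of the forms $a=1$, $a+b=c$ and $ab=c$ has a solution in positive integers~\cite{Mat93}. Replace every product by~\eqref{eq:mult}, using one common unknown $N$. Translate the result into a sentence and add the conjunct $\cnt{\top}=DN$. A model of this sentence gives a solution of the system. Conversely, a solution extends, for all large $N$, to a solution of the condition with entries in $[-DN,DN]$, and so gives a model with $DN$ elements. Finally, the added conjunct lets us replace each denominator $DN$ by $\cnt{\top}$.
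\end{proof}

\subsection{Flat sets define their slopes}

In this subsection all members of $\cS$ are flat, and $\theta$ is their tuple of slopes.

\begin{lemma}\label{lem:wall}
For each $i$, the relations $y<\theta_ix$ and $y>\theta_ix$ on integers are $\exists$-definable.
\end{lemma}

\begin{proof}
Consider a wall $a_0+a_1u_1+\dots+a_ku_k=0$ of some $S\in\cS$. Choose a point $p$ of the wall and an open rational box $B\ni p$ in which $S$ coincides with a closed half-space bounded by the wall. The open cone
\[
C=\{X\in\R^{k+1}:X_0>0,\ (X_1,\dots,X_k)/X_0\in B\}
\]
is given by integer linear inequalities. Put $\lambda(X)=\pm\sum_{j=0}^ka_jX_j$, with the sign chosen so that on $C$ the atom $S(X_1,\dots,X_k;X_0)$ is equivalent to $\lambda(X)\ge0$. We claim that for $z\in\Z^{k+1}$,
\[
\lambda(z)>0\iff\exists X\in\Z^{k+1}\ \bigl(X\in C,\ X+z\in C,\ \lambda(X)<0\le\lambda(X+z)\bigr).
\]
The implication from right to left is clear. For the other, round $N\cdot(1,p)$ to an integer point $X'$. Then $|\lambda(X')|$ is bounded independently of $N$. So is the absolute value of the largest integer $m$ with $\lambda(X'+mz)<0$. Put $X=X'+mz$. The cone $C$ contains a ball around $N\cdot(1,p)$ with radius proportional to $N$, so it contains $X$ and $X+z$ when $N$ is large.

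Thus $\lambda(z)>0$ is $\exists$-definable, and so is $\lambda(z)<0$. One of the $a_j$ equals $1$. Hence, for each $l$, a linear substitution for $z$ turns $\lambda(z)$ into $\pm(a_lx-y)$.
\end{proof}

\begin{lemma}\label{lem:type}
If $\Pone(\cS)$ has the exponential model property, then $\theta$ has finite type.
\end{lemma}

\begin{proof}
Deleting zero entries of $\theta$ and changing signs affects neither the sets $R_s$ nor Lemma~\ref{lem:wall}. So assume that all $\theta_i$ are positive. Let $p=\sum_\mu p_\mu\mu$ have size at most $s$, with $p(\theta)>0$. Here $\mu$ ranges over the monomials of degree at most $s$.

Introduce integer unknowns $N$, $l_\mu$ and $u_\mu$. For each monomial $\mu\ne1$ fix a factorisation $\mu=X_i\nu$. Impose
\[
l_1=u_1=N,\qquad l_\mu<\theta_il_\nu,\qquad u_\mu>\theta_iu_\nu,\qquad
\sum_{p_\mu>0}p_\mu l_\mu+\sum_{p_\mu<0}p_\mu u_\mu\ge1.
\]
There are at most $(s+1)^r$ monomials. By Lemma~\ref{lem:wall}, these constraints translate into a sentence of length $s^{O(1)}$.

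The sentence is finitely satisfiable. Indeed, given $N$, choose each $l_\mu$ and $u_\mu$ within distance one of its bound. They then differ from $N\mu(\theta)$ by amounts bounded independently of $N$. The last sum is therefore $Np(\theta)+O(1)$ as $N\to\infty$, and eventually exceeds $1$.

In every solution, induction on the degree gives $l_\mu\le N\mu(\theta)\le u_\mu$, and hence $Np(\theta)\ge1$. So every model has at least $1/p(\theta)$ elements. The exponential model property now gives $p(\theta)\ge2^{-s^{O(1)}}$. Negative values are handled by passing to $-p$.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:class}
Let $\cS$ be a fixed finite family of tame sets. If some member is not flat, then finite satisfiability for $\Pone(\cS)$ is undecidable and the exponential model property fails. If all members are flat and $\theta$ is their tuple of slopes, then:
\begin{enumerate}
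\item[(a)] finite satisfiability is decidable if and only if $\theta$ is computable;
\item[(b)] the exponential model property holds if and only if $\theta$ has finite type;
\item[(c)] finite satisfiability is $\NP$-complete if $\theta$ has finite type and is polynomial-time computable.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that some member is not flat. Lemma~\ref{lem:mult} gives undecidability. It also turns the equations $a_0=2$ and $a_{i+1}=a_i^2$, for $i<n$, into a finitely satisfiable sentence of length $n^{O(1)}$ whose models have at least $2^{2^n}$ elements.

Suppose that all members are flat. By Lemma~\ref{lem:geom}, each atom $S(t_1,\dots,t_k;t_0)$ is equivalent to the conjunction of $t_0>0$ with a fixed Boolean combination of comparisons $\pm\sum_ja_jt_j\ge0$, where the $a_j$ are entries of $\theta$. So every sentence of $\Pone(\cS)$ translates in polynomial time into an equivalent sentence of $\Pone[\theta]$. Theorem~\ref{thm:np} gives the ``if'' parts of (a) and (b) and the upper bound in (c). The lower bound is inherited from $\Pone$.

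The ``only if'' part of (b) is Lemma~\ref{lem:type}. For that of (a), Lemma~\ref{lem:wall} reduces the comparison of $\theta_i$ with a given rational number to finite satisfiability. A decision procedure therefore computes $\theta_i$ by bisection.
\end{proof}

\begin{corollary}\label{cor:dich}
Let $\cS$ be a fixed finite family of sets, each of which is the closure of its interior and is defined by a Boolean combination of polynomial inequalities with integer coefficients. Finite satisfiability for $\Pone(\cS)$ is $\NP$-complete if all members are flat, and undecidable otherwise.
\end{corollary}

\begin{proof}
The members are tame. The normalised equations of the walls of a flat member form a finite set that is definable without parameters in the real field. By quantifier elimination, their coefficients are algebraic. Algebraic tuples have finite type and are polynomial-time computable, so Theorem~\ref{thm:class} applies.
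\end{proof}

\subsection{Finite type cannot be dropped}

\begin{proposition}\label{prop:hard}
For every computable function $G$ there is a polynomial-time computable real $\theta$ such that, for $S=(-\infty,\theta]$, no algorithm decides finite satisfiability for $\Pone(\{S\})$ within time $G(|\varphi|)$ on all sufficiently long inputs. In particular, for some such $\theta$ the problem is not in $\NP$.
\end{proposition}

\begin{proof}
We construct $\theta=\sum_{j\ge0}2^{-n_j}$, with $n_0=1$ and $n_{j+1}\ge2n_j+1$. Write $\sum_{j\le k}2^{-n_j}=A_k/2^{n_k}$ and $\delta_k=\theta-A_k/2^{n_k}$. For an integer $y$, the inequality $\delta_ky\ge1$ is expressed by the atom $S(A_ky+2^{n_k};2^{n_k}y)$. With $N=\cnt{\top}$, let $\varphi_k$ be the sentence
\[
\delta_kN\ge1\ \wedge\ \neg\bigl(\delta_k(N-1)\ge1\bigr)\ \wedge\ N\equiv_31.
\]
Its text depends only on $n_0,\dots,n_k$, and its length tends to infinity with $k$. For $n=n_{k+1}$ we have $2^{-n}<\delta_k\le2^{-n}+2^{-2n}$. So the first two conjuncts hold exactly when $N=2^n$. Hence $\varphi_k$ is finitely satisfiable exactly when $n_{k+1}$ is even.

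Enumerate the deterministic Turing machines so that each occurs infinitely often. At stage $k$, construct $\varphi_k$, compute $G(|\varphi_k|)$, and run the $k$-th machine on $\varphi_k$ for that many steps. Let $n_{k+1}$ be the least integer that is at least $2n_k+1$, exceeds the total number of steps the construction has made so far, and is even exactly when the machine has not accepted. Then the $k$-th machine does not give the right answer on $\varphi_k$ in time.

To approximate $\theta$ within $2^{-n}$, run the construction for $n$ steps, and complete the choice of an exponent if one is being chosen at that moment. This takes polynomial time. All later exponents exceed $n$, so the partial sum has the required precision. For the last claim take $G(n)=2^{2^n}$.
\end{proof}

\section{Conclusions and future work}

\subsection{Conclusions}

The $\NP$ upper bound for $\Pone$ extends to coefficients generated by any fixed polynomial-time computable tuple of finite type. Among tame percentage constraints, linearity is forced: any curved piece of boundary encodes Hilbert's tenth problem. For the remaining, piecewise linear constraints, the exponential model property is equivalent to a polynomial transcendence measure for the slopes.

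\subsection{Future work}

We do not know whether finite satisfiability can be in $\NP$ for a tuple that does not have finite type. Nor do we know whether $(\pi,e)$ has finite type. By Theorem~\ref{thm:class}, this is equivalent to the exponential model property for $\Pone$ with these two thresholds.

Our tuples are fixed. If arbitrary square roots are allowed as coefficients in the input, then the system $N\ge1$, $x_i\le\sqrt{a_i}\,N$, $\sum_ix_i>bN$ is solvable exactly when $\sum_i\sqrt{a_i}>b$. An $\NP$ bound for that logic would thus include one for the sum-of-square-roots problem.

Finally, it would be interesting to classify constraints given by sets of lower dimension, where the answer depends on their rational points.

\end{document}
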